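# Why Proportional? A Short Proof of Schlag's Characterization of Improving Rules under Random Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Two finite populations of equal size are randomly matched. Each agent then observes the action and payoff of another agent of her own type, under a symmetric sampling procedure. Payoffs lie in a given compact interval, and opponents have at least two actions. Schlag [1994] showed that an updating rule never lowers expected payoffs, whatever the game, state and population size, if and only if it is imitating and its net switching probabilities are nonnegative multiples of payoff differences. We give a short proof of this theorem in full. It rests on the fact that two agents never meet the same opponent, which allows two observations to be compared directly. No functional equation has to be solved, and extreme payoffs need no separate argument.

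JEL classification number: C79.

Keywords: imitation, random matching, improving rules, sampling without replacement.

## 0. Introduction

Someone who copies a more successful person may be copying a better action, or only the action that happened to be lucky. Schlag [1994] asked which ways of reacting to such an observation never lower expected payoffs. He called these rules *improving*. His main result, Theorem 2 of that paper, characterizes them for random matching with symmetric sampling, payoffs in a compact interval and at least two actions for the opponents. The characterization has two parts:

i) An agent either keeps her action or adopts the one she has observed.

ii) For each pair of actions, the net probability of switching from one to the other is a fixed nonnegative multiple of the observed payoff difference.

The difficult step is the necessity of ii). The original proof lets the population grow and obtains in the limit a functional equation in four payoffs. It solves this equation for distinct interior payoffs, one variable at a time, and then extends the solution to the remaining payoffs.

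Our proof uses the term that disappears in this limit. An agent and the agent she observes have different opponents. Expected net switching therefore differs from its value under independent draws by a small correction. If the opponents use two actions, this correction involves just two observations, and these can be chosen freely. When the two actions being compared are almost equally good, an improving rule must balance both the main term and the correction. Balancing the correction says that the two observations have the same ratio of net switching to payoff difference, which is the proportionality we want.

The only outside fact we need is that the multiples of an irrational number are dense modulo one.

Sections 1 and 2 set out the model. Section 3 contains the proof. Section 4 discusses the assumptions and compares the argument with earlier ones.

## 1. Matching and Sampling

There are $N\ge2$ agents of type A and $N$ agents of type B, with finite action sets $S_A$ and $S_B$. We consider rules for type A, so the payoffs of type B play no role. Fix $I=[\alpha,\omega]$ with $\alpha<\omega$. A *game* is a payoff function $\pi:S_A\times S_B\to I$. A *state* $s$ assigns an action to every agent.

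The two populations are matched one to one, uniformly at random. Independently of the matching, agent $a$ of type A samples another agent $c$ of type A with probability $z(a,c)$. Sampling is *symmetric* if $z(a,c)=z(c,a)$ for all $a,c$. For each $N\ge 2$ an arbitrary symmetric sampling procedure is fixed.

In a given state, the probability that a randomly chosen agent of type A plays $i$ and samples an agent who plays $j$ is

$$p_{ij}=\frac1N\sum_{a:\,s(a)=i}\ \sum_{c:\,s(c)=j}z(a,c)=p_{ji}.$$

The opponents of these two agents are drawn from type B without replacement. Denote their actions by $q$ and $r$. The pairs $(q,r)$ and $(r,q)$ have the same distribution, and the expected payoff of action $i$ is

$$u_i=E\,\pi(i,q)=E\,\pi(i,r).$$

## 2. Updating Rules

An *updating rule* is any function $F:S_A\times I\times S_A\times I\to\Delta S_A$. Here $F(i,P,j,R)_m$ is the probability of choosing $m$ after earning $P$ with action $i$ and observing that action $j$ earned $R$. With the behavior of type B held fixed, the *expected improvement* of a randomly chosen agent of type A is

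$$\mathrm{EIP}=\sum_{i,j,m}p_{ij}\,(u_m-u_i)\;E\,F\big(i,\pi(i,q),j,\pi(j,r)\big)_m. \tag{1}$$

The rule is *improving* if $\mathrm{EIP}\ge0$ for every $N\ge2$, every game and every state. It is *imitating* if $F(i,P,j,R)_m=0$ whenever $m\notin\{i,j\}$. These are the definitions of Schlag [1994, section 2] in shorter notation.

For $i\ne j$, define the *net switching probability*

$$h_{ij}(P,R)=F(i,P,j,R)_j-F(j,R,i,P)_i.$$

If $F$ is imitating, only terms with $m=j\ne i$ contribute to (1). Add the terms for $(i,j)$ and $(j,i)$, interchanging $q$ and $r$ in the latter. This gives

$$\mathrm{EIP}=\sum_{\{i,j\}}p_{ij}\,(u_j-u_i)\;E\,h_{ij}\big(\pi(i,q),\pi(j,r)\big), \tag{2}$$

where each pair of distinct actions is counted once, in either order.

## 3. The Characterization

We use Kronecker's theorem in one dimension: *if $\theta$ is irrational, the fractional parts of $\theta,2\theta,3\theta,\dots$ are dense in $[0,1]$* (Hardy and Wright [1979, chapter XXIII]). In the following lemma, $k$ and $l$ will be the numbers of opponents playing each of two actions.

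**LEMMA 1:**

*Let $d,d',v,v',w$ be real numbers with $d>0>d'$ and $d'/d$ irrational. Suppose that for all positive integers $k,l$,*

$$(kd+ld')\,\big[\,k(k-1)\,v+kl\,w+l(l-1)\,v'\,\big]\ \ge\ 0. \tag{3}$$

*Then $v/d=v'/d'$.*

The square bracket is a quadratic form in $(k,l)$ minus the correction $kv+lv'$. Distant lattice points lie arbitrarily close to the line $kd+ld'=0$, on both sides of it. This forces both parts to vanish on that line.

**PROOF:**

Put $\theta=-d'/d>0$. By Kronecker's theorem there is a sequence of pairs of positive integers $(k,l)$, with $l\to\infty$, along which $\varepsilon=k-\theta l$ tends to $0$ with alternating signs. The first factor in (3) equals $\varepsilon d$, so its sign alternates too. Substituting $k=\theta l+\varepsilon$, the second factor equals

$$(\theta^2v+\theta w+v')\,l^2-(\theta v+v')\,l+o(l).$$

Unless both coefficients are zero, this is eventually always positive or eventually always negative, contradicting (3). In particular $\theta v+v'=0$, that is, $v/d=v'/d'$. ∎

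**THEOREM 2** (Schlag [1994]):

*In the model of sections 1 and 2, let $|S_B|\ge2$. An updating rule $F$ is improving if and only if*

*i) $F$ is imitating, and*

*ii) for all $i\ne j$ in $S_A$ there is $\sigma_{ij}\in[0,1/(\omega-\alpha)]$ such that*

$$h_{ij}(P,R)=\sigma_{ij}\,(R-P)\qquad\text{for all }P,R\in I.$$

The idea is that when each type uses two actions, the condition $\mathrm{EIP}\ge0$ for an imitating rule is exactly inequality (3).

**PROOF:**

*Sufficiency.* Under i) and ii), formula (2) becomes

$$\mathrm{EIP}=\sum_{\{i,j\}}p_{ij}\,\sigma_{ij}\,(u_j-u_i)^2\ge0.$$

Now let $F$ be improving, and label two actions of type B as $1$ and $2$. Given $i,j\in S_A$ and positive integers $k,l$, consider the following state with $N=k+l$. One agent of type A plays $i$ and the others play $j$, while $k$ agents of type B play $1$ and $l$ play $2$. The first agent surely samples an agent playing $j$, so $p_{ij}>0$. Payoffs not specified below are set to $\alpha$.

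*Necessity of i).* Let $i,j,P,R$ be given, where $i=j$ is allowed. Choose $x\ne y$ in $I$ with $P,R\in\{x,y\}$. Let both $i$ and $j$ pay $x$ against $1$ and $y$ against $2$, and take $k=l=2$. Then $u_i=u_j>\alpha=u_m$ for all $m\notin\{i,j\}$. So no term of (1) is positive, and hence all terms are zero. The observation $(i,P,j,R)$ has positive probability, and therefore $F(i,P,j,R)_m=0$ for $m\notin\{i,j\}$.

*Necessity of ii).* Fix $i\ne j$ and write $h=h_{ij}$. Take any two points $(P,R)$ and $(P',R')$ of $I^2$, with *differences* $d=R-P$ and $d'=R'-P'$. Consider the game

| | against $1$ | against $2$ |
|---|:-:|:-:|
| action $i$ | $P$ | $P'$ |
| action $j$ | $R$ | $R'$ |

Here $u_j-u_i=(kd+ld')/N$. Of the $N(N-1)$ ordered pairs of distinct opponents, $k(k-1)$ play $(1,1)$, $kl$ play each of $(1,2)$ and $(2,1)$, and $l(l-1)$ play $(2,2)$. Thus, by (2), inequality (3) holds for all $k,l\ge1$ with

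$$v=h(P,R),\qquad v'=h(P',R'),\qquad w=h(P,R')+h(P',R).$$

For $P\ne R$, call $h(P,R)/(R-P)$ the *slope* of the point $(P,R)$. By Lemma 1, two points have the same slope whenever the ratio of their differences is negative and irrational. Call such points *partners*. Any two points with positive difference have a common partner, since only countably many values $d'\in[\alpha-\omega,0)$ are excluded. So all points with positive difference have one slope $\sigma$. Every point with negative difference has a partner, so its slope is $\sigma$ as well.

For $P=R$, put $l=1$ in (3), divide by $k^2$ and let $k\to\infty$. This gives $d'\,h(P,P)\ge0$. Since $d'$ can have either sign, $h(P,P)=0$.

Hence $h(P,R)=\sigma(R-P)$ on all of $I^2$. Finally, (3) with both points equal to $(\alpha,\omega)$ gives $h(\alpha,\omega)\ge0$, and $h\le1$ by definition. So $0\le\sigma(\omega-\alpha)\le1$. ∎

## 4. Discussion

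We first go through the role of the assumptions and then turn to earlier work.

Symmetry of sampling is used only to obtain (2). Nothing more is required of who samples whom, because in our states one agent faces a population that otherwise plays a single action. All expectations are finite sums, so $F$ need not be continuous or measurable. The assumption $|S_B|\ge2$ cannot be dropped: against a single action payoffs are deterministic, and by (2) imitating every higher payoff is then improving. As in the original proof, we use that the definition of improving covers arbitrarily large populations.

Several ingredients are due to Schlag [1994]. These are formula (2), the sum of squares that proves sufficiency, the proof of i) by making unobserved actions worst, and the use of games with two actions for each type. Our choice of $x\ne y$ merely merges his cases in the proof of i).

The two proofs separate at the expansion in Lemma 1. The vanishing of the coefficient of $l^2$ is Schlag's equation (10). It contains $w$, and so it ties together four values of $h$. He specializes it in two ways to obtain linearity in each variable, and matches the resulting coefficients (his (11) to (14)). He then indicates that the equation extends the result to equal payoffs and to the endpoints of $I$. The new step here is to read off the coefficient of $l$ instead. It does not contain $w$, and its vanishing is already the equality of two slopes, whether or not the payoffs are interior. His preliminary characterization by average switching probabilities (his Lemma 1) is not needed either.

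The simplest earlier argument I know is the one in Schlag [1996, 1998] for the analogous theorem on multi-armed bandits, where payoffs are drawn independently. I describe it from memory. It compares a sure payoff $P$ with a lottery on two payoffs $R'<P<R$, and concludes that $(P,R)$ and $(P,R')$ have the same slope. This test is also available under random matching, but it only compares points that share a coordinate. One must therefore establish linearity along rows and along columns, match the constants, and treat the diagonal.

Even then the theorem is not proved, because tests with a sure payoff cannot determine $h(\alpha,\omega)$. To see this, let $I=[0,1]$ and consider the rule that imitates with probability $\max\{R-P,0\}/2$, except that it imitates surely when $(P,R)=(0,1)$. This rule violates ii). Yet $\mathrm{EIP}\ge0$ whenever just two actions are in use and one of them has a sure payoff. If that payoff is interior, the exception never arises. If it is $0$ or $1$, every switch goes to the action with the higher mean. A complete proof along those lines thus needs a further test in which both actions are risky. In section 3, the single comparison of Lemma 1 covers rows, columns and these corners together, at the price of quoting Kronecker's theorem.

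Our argument is specific to the matching model of Schlag [1994]. With independent draws the correction $kv+lv'$ is absent, so we do not claim a new proof of the theorem on bandits.
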